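# Sharp Hüsler-Reiss Approximation of Gaussian Block Maxima in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the componentwise maximum of $m$ independent copies of an arbitrary standard Gaussian process with the Brown-Resnick process that the Hüsler-Reiss scaling assigns to it. At thresholds that are bounded above, their distribution functions differ by $O(1/\ln m)$, and the constant depends on neither the correlations nor the number of sites. For $d\ge2$ sites and large $m$, the worst-case distance between their copulas has exact order $\min\{1,(\ln d)^2/\ln m\}$. No other choice of max-stable copula improves this order, and when the ratio diverges the worst-case distance to the whole max-stable class tends to one. For $d\ge3$ and large $m$, the best coupling of the two vectors has worst-case error of exact order $\min\{1,(\ln d)^{3/2}/(\ln m)^{1/2}\}$ in the supremum norm, truncated at one. With known margins, we deduce a rule for the number of blocks and a bound on the prediction error of a fitted Brown-Resnick process. The main proof combines Stein's method with bounds on ties in the Hüsler-Reiss model.

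## 1 Introduction

In the Block Maxima (BM) method, $n=km$ observations are reduced to the maxima of $k$ blocks of length $m$, and a max-stable law is fitted to those maxima. That law is only a limit, so the model is misspecified at a finite block size. In spatial work each observation is a map, recorded at many sites or on a continuum. This raises two questions. How large is the error of the max-stable model when there are many sites? How many blocks can be used before this error overtakes the sampling error?

For one site, Dombry and Ferreira (2019) answer the second question for the maximum likelihood estimator (MLE). Flury, Hannig and Smith (2024) treat two sites with Gaussian data. They obtain asymptotic normality of the MLE of the Hüsler-Reiss parameter when $k=O((\ln m)^2)$ and the correlation converges fast enough. As an application they propose composite likelihood for Brown-Resnick processes. Such a likelihood is fitted to pairs, but the fitted process is then used for statements about all sites at once. Bivariate theory does not justify this last step. We justify it for Gaussian data and determine when it can fail.

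Let $X=(X_t)_{t\in T}$ be a centered Gaussian process with unit variances and correlations $\rho_{st}$. The set $T$ is finite or countable; a continuous process may be restricted to a dense subset. Define $b=b_m$ by $b=m\phi(b)$, so that $b^2\sim2\ln m$. For independent copies $X^{(i)}$ of $X$, put
$$M_t=b\Big(\max_{i\le m}X^{(i)}_t-b\Big),\qquad \Gamma_{st}=2b^2(1-\rho_{st}).$$
Let $(\pi_i)$ be an independent Poisson process with intensity $e^{-s}ds$. The Brown-Resnick process with variogram $\Gamma$ has the law of $Z_t=\max_i(\pi_i+bX_t^{(i)}-b^2/2)$. Its distribution function is
$$\mathbb P(Z\le x)=e^{-V_\Gamma(x)},\qquad V_\Gamma(x)=\mathbb E\sup_t\exp\big(G_t-\tfrac12\mathrm{Var}\,G_t-x_t\big),\tag{1}$$
where $G$ is any centered Gaussian process with $\mathrm{Var}(G_s-G_t)=\Gamma_{st}$ (Kabluchko, Schlather and de Haan, 2009). For finite $T$ this is the Hüsler-Reiss distribution, and for two sites $\Gamma_{12}=4\lambda^2$. We write $V=V_\Gamma$, and $\theta=V(0)$ for the extremal coefficient.

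We bound the distance between $M$ and $Z$ with no assumption on $\rho$. At bounded thresholds, the bivariate rate $1/\ln m$ holds for every Gaussian process with one constant. For $d$ sites we find two sharp transitions. Max-stable copulas are valid uniformly in $\rho$ exactly when $\ln d=o((\ln m)^{1/2})$. The whole vector $M$ can be coupled closely to $Z$, uniformly in $\rho$, exactly when $\ln d=o((\ln m)^{1/3})$.

Convergence without a rate is due to Hüsler and Reiss (1989) in fixed dimension. For processes it was proved by Brown and Resnick (1977), Kabluchko, Schlather and de Haan (2009) and Kabluchko (2011). The sharp rates that we know of concern one site (Hall, 1979) or two (Liao and Peng, 2014; Hashorva, Peng and Weng, 2014). Hashorva (2025) bounds distances between two laws that are both max-stable. For one fixed bounded Gaussian process, Lifshits (1994) expresses the tail of the supremum asymptotically through its Laplace transform. Our Lemma 3 is a relation of that type with an error bound that is uniform over processes. Uniformity is essential here, because the process changes with $m$.

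Several tools are borrowed. Integration by parts on the faces of a polyhedron appears in high-dimensional central limit theory (Fang, Koike, Liu and Zhao, 2023). Computing a divergence by adding Gaussian noise is familiar from degrees of freedom (Efron, 2004). Molchanov and Schmutz (2026) relate two-way ties to derivatives of $V_\Gamma$ in $\Gamma$. Our coupling starts from the representation of Dieker and Mikosch (2015).

Section 2 bounds ties in the exact Hüsler-Reiss model. Section 3 states the approximation theorems and proves their upper bounds. Section 4 gives the statistical consequences, and the appendix proves the lower bounds. Throughout, $c,C,m_0$ and the constants in $O(\cdot)$ and $\asymp$ are universal unless stated otherwise. We write $\bar\Phi=1-\Phi$, and $N$ for a standard normal variable.

## 2 Ties Under the Hüsler-Reiss Model

The approximation error will be expressed through the events on which two or three sites share the maximum. We first show that these events have little total weight, however many sites there are.

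Let $\mu_1,\dots,\mu_d\in\mathbb R^d$ be linearly independent vectors of a common length $u$, and let $\Gamma_{ij}=|\mu_i-\mu_j|^2$. For $x\in\mathbb R^d$ define
$$Y_j(\xi)=\langle\mu_j,\xi\rangle-u^2/2-x_j,\qquad L=\max_jY_j .$$
For a nonempty set $I$ of indices, let $F_I=\{\xi:Y_i(\xi)=L(\xi)\text{ for all }i\in I\}$. This is a polyhedron of dimension $d-|I|+1$, whose facets are the sets $F_{I\cup\{l\}}$, $l\notin I$.

Fix $j\in I$ and let $D_I$ be the Gram determinant of the vectors $\mu_i-\mu_j$, $i\in I\setminus\{j\}$. Thus $D_j=1$, $D_{ij}=\Gamma_{ij}$, and $D_{ijl}$ is four times the squared area of the triangle $\mu_i\mu_j\mu_l$. Let $\varphi$ be the standard normal density on $\mathbb R^d$. Define $\tau_I$ to be surface measure on $F_I$ multiplied by $D_I^{-1/2}e^L\varphi$, and write $|\tau_I|$ for its mass. Then $\sum_j|\tau_j|=V_\Gamma(x)$.

**Lemma 1.** *Let $j\in I$. Let $w$ be a locally Lipschitz vector field tangent to $F_I$, such that $w$ and its derivative grow at most polynomially. Then*
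$$\int\big(\langle w,\xi-\mu_j\rangle-\operatorname{div}w\big)\,d\tau_I=\sum_{l\notin I}\int\langle w,\mu_j-\mu_l\rangle\,d\tau_{I\cup\{l\}}.\tag{2}$$

*Proof.* On $F_I$ we have $e^L\varphi(\xi)=e^{-x_j}\varphi(\xi-\mu_j)$. The projection of $\mu_l-\mu_j$ onto the tangent space of $F_I$ is an outward normal to the facet $F_{I\cup\{l\}}$. Its length is $(D_{I\cup\{l\}}/D_I)^{1/2}$. Now apply the divergence theorem on $F_I$. ∎

Write $\bar\mu_{ij}=(\mu_i+\mu_j)/2$ and $\bar x_{ij}=(x_i+x_j)/2$, and let $\Pi_{ij}$ be the projection orthogonal to $\mu_i-\mu_j$. For every vector $v$, summing over the three sides of a triangle gives
$$\sum_{\rm sides}\Gamma_{ij}\,\big\langle\Pi_{ij}(\bar\mu_{ij}-v),\mu_j-\mu_l\big\rangle=D_{ijl}.\tag{3}$$
Indeed, $\Gamma_{ij}\Pi_{ij}(\mu_j-\mu_l)$ is an outward normal to the side $ij$, of length $D_{ijl}^{1/2}|\mu_i-\mu_j|$. The flux of $y\mapsto y-v$ out of the triangle is twice its area, which is $D_{ijl}^{1/2}$.

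We also use a known ordering (Corradini and Strokorb, 2024): if two variograms satisfy $\Gamma\le\Gamma'$ entrywise, then $V_\Gamma\le V_{\Gamma'}$. In particular,
$$p:=1+\ln V_{\Gamma/64}(0)\le1+\ln V_\Gamma(0).$$

**Lemma 2.** *Suppose $x\ge0$, and put $S=\sum_j(p+x_j)^2|\tau_j|$. Then*
$$\sum_{i<j}\Gamma_{ij}|\tau_{ij}|\le C\sum_j(p+x_j)|\tau_j|,\tag{4}$$
$$\sum_{i<j}\Gamma_{ij}(\Gamma_{ij}+\bar x_{ij})|\tau_{ij}|+\sum_{i<j<l}D_{ijl}|\tau_{ijl}|\le CS.\tag{5}$$

*Proof.* Let $\zeta$ be a standard normal vector and put $\eta=\xi+\zeta$. Write $\hat\tau_I(f)=\int\mathbb Ef(\xi,\zeta)\,\tau_I(d\xi)$, where the expectation is over $\zeta$. Suppose $\omega$ is bounded and measurable, with values tangent to $F_I$. Then $w(\xi)=\mathbb E\,\omega(\xi+\zeta)$ is smooth and $\operatorname{div}w=\mathbb E\langle\omega(\eta),\zeta\rangle$. So (2) becomes
$$\hat\tau_I\big(\langle\omega(\eta),\xi-\mu_j-\zeta\rangle\big)=\sum_{l\notin I}\hat\tau_{I\cup\{l\}}\big(\langle\omega(\eta),\mu_j-\mu_l\rangle\big).\tag{6}$$

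Define
$$\Xi_j=\max_s\{\langle\mu_s-\mu_j,\zeta\rangle-\Gamma_{sj}/16\}\ge0 .$$
By (1), $\mathbb Ee^{\Xi_j/8}=V_{\Gamma/64}(0)$. Markov's inequality then gives $\mathbb E\Xi_j^2\le Cp^2$.

Let $A=A(\eta)$ be the first index that maximizes $Y_s(\eta)$. Put
$$R=R(\eta)=\max_s\{Y_s(\eta)+x_s+\Gamma_{sA}/8\}-L(\eta),$$
and let $B=B(\eta)$ be the first index attaining this maximum. The function $R$ is bounded, and $R\ge x_A\ge0$. Finally, put
$$g_j(s)=\langle\mu_j-\mu_s,\xi-\mu_j-\zeta\rangle=Y_j(\eta)-Y_s(\eta)+x_j-x_s-\tfrac12\Gamma_{js}+2\langle\mu_s-\mu_j,\zeta\rangle .$$

We record some pointwise bounds. Since $Y_j(\eta)\le L(\eta)$,
$$g_j(A)\le x_j+2\Xi_j-\tfrac38\Gamma_{jA},\qquad g_j(B)\le x_j+2\Xi_j-\tfrac38\Gamma_{jB}+\tfrac18\Gamma_{AB}-R.\tag{7}$$
If $\xi\in F_j$, then $0\ge Y_j(\eta)-Y_A(\eta)\ge-\langle\mu_A-\mu_j,\zeta\rangle$. Taking $s=j$ in the definition of $R$ gives the first bound below. The second follows from it, because $g_j(A)\ge-x_A-\Gamma_{jA}/2$:
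$$x_j+\tfrac1{16}\Gamma_{jA}\le R+\Xi_j,\qquad g_j(A)\ge-9R-8\Xi_j\qquad(\xi\in F_j).\tag{8}$$

We now treat two-way ties. For bounded $\chi(\eta)\ge0$, apply (6) on $F_j$ with $\omega=\chi\cdot(2\mu_j-\mu_A-\mu_B)$, and sum over $j$. On the right side the terms containing $\mu_A$ and $\mu_B$ cancel, and each pair $\{i,j\}$ receives the coefficient $2\Gamma_{ij}$. On the left side use (7) and $\Gamma_{AB}\le2\Gamma_{jA}+2\Gamma_{jB}$. This gives
$$2\sum_{i<j}\Gamma_{ij}\hat\tau_{ij}(\chi)+\sum_j\hat\tau_j(\chi R)\le\sum_j\hat\tau_j\big(\chi\cdot(2x_j+4\Xi_j)\big).$$
The choice $\chi=1$ proves (4). The choice $\chi=R$, with $Ry\le(R^2+y^2)/2$, gives
$$\sum_{i<j}\Gamma_{ij}\hat\tau_{ij}(R)+\sum_j\hat\tau_j(R^2)\le CS.\tag{9}$$
Let $\Omega_{ij}=p+R+\Xi_i+\Xi_j$. By (4) and (9),
$$\sum_{i<j}\Gamma_{ij}\hat\tau_{ij}(\Omega_{ij})\le CS.\tag{10}$$
On $F_{ij}$, (8) shows that $x_i,x_j\le\Omega_{ij}$ and $\Gamma_{iA},\Gamma_{jA}\le16\Omega_{ij}$. Hence $\Gamma_{ij}\le64\Omega_{ij}$, and (10) bounds the first sum in (5).

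It remains to treat three-way ties. Write $\delta=\mu_i-\mu_j$. Apply (6) on $F_{ij}$ with
$$\omega=\Gamma_{ij}\Pi_{ij}(\bar\mu_{ij}-\mu_A)=\Gamma_{ij}(\bar\mu_{ij}-\mu_A)+\langle\mu_A,\delta\rangle\delta .$$
Sum over pairs and use (3). Since $\langle\delta,\xi\rangle=x_i-x_j$ on $F_{ij}$, we obtain
$$\sum_{i<j<l}D_{ijl}|\tau_{ijl}|=\sum_{i<j}\hat\tau_{ij}\Big(\Gamma_{ij}\frac{g_i(A)+g_j(A)}2+\frac{\Gamma_{ij}^2}4-\langle\mu_A,\delta\rangle\langle\delta,\zeta\rangle+(x_i-x_j)\langle\mu_A,\delta\rangle\Big).$$
By (7), the first two terms are at most $C\Gamma_{ij}\Omega_{ij}$. Also $|\langle\mu_A,\delta\rangle|=|\langle\mu_A-\bar\mu_{ij},\delta\rangle|\le4(\Omega_{ij}\Gamma_{ij})^{1/2}$. The third term is therefore at most $2\Gamma_{ij}\Omega_{ij}+2\langle\delta,\zeta\rangle^2$, and $\mathbb E\langle\delta,\zeta\rangle^2=\Gamma_{ij}$. By (10), these three terms contribute at most $CS$.

For the last term, apply (6) on $F_j$ with $\omega=x_j(\mu_j-\mu_A)$ and sum over $j$:
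$$\sum_{i<j}(x_i-x_j)\hat\tau_{ij}\big(\langle\mu_A,\delta\rangle\big)=\sum_{i<j}\bar x_{ij}\Gamma_{ij}|\tau_{ij}|-\sum_jx_j\hat\tau_j\big(g_j(A)\big).$$
By (8), (9), (10) and the Cauchy-Schwarz inequality, this is at most $CS$. ∎

## 3 Approximation Under the Misspecified Model

We return to the block maxima $M$. The main results are as follows.

**Theorem 1.** *For every $m\ge2$, every standard Gaussian process on a finite or countable set $T$, and every $x:T\to\mathbb R$,*
$$\big|\mathbb P(M\le x)-e^{-V(x)}\big|\le\frac{C\,\kappa(x)^2}{\ln m},\qquad \kappa(x)=1+\min\Big\{\sup_tx_t^+,\ \ln|T|\Big\}.$$

For $|T|=d$, let $\mathcal C_{m,\rho}$ be the copula of $M$ and $\mathcal C_\Gamma$ the copula of $Z$. Let $\mathcal M_d$ be the class of all max-stable copulas in dimension $d$. Suprema over $\rho$ are taken over all $d\times d$ correlation matrices.

**Theorem 2.** *For $d\ge2$ and $m\ge m_0$,*
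$$\sup_\rho\|\mathcal C_{m,\rho}-\mathcal C_\Gamma\|_\infty\ \asymp\ \sup_\rho\inf_{\mathcal C\in\mathcal M_d}\|\mathcal C_{m,\rho}-\mathcal C\|_\infty\ \asymp\ \min\Big\{1,\frac{(\ln d)^2}{\ln m}\Big\}.$$
*If $m\to\infty$ and $(\ln d)^2/\ln m\to\infty$, the middle quantity tends to $1$.*

**Theorem 3.** *For $d\ge3$ and $m\ge m_0$, with the infimum taken over all couplings of $M$ and $Z$,*
$$\sup_\rho\,\inf\,\mathbb E\min\Big\{1,\max_t|M_t-Z_t|\Big\}\ \asymp\ \min\Big\{1,\frac{(\ln d)^{3/2}}{(\ln m)^{1/2}}\Big\}.$$

**Remark 1.** The rate $1/\ln m$ in Theorem 1 cannot be improved even for one site (Hall, 1979). Theorem 2 applies to data with a Gaussian copula and any continuous margins, and its lower bound cannot be avoided by refitting or by changing the max-stable family. Theorem 3 covers functionals that distribution functions do not control, such as the mean, median or minimum of $M$ over the sites. Its lower bound concerns the variogram $\Gamma=2b^2(1-\rho)$ only. Both lower bounds describe the worst case, and particular correlation matrices may do better.

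Put $Q(x)=\mathbb P(X_t>b+x_t/b\text{ for some }t)$, so that $\mathbb P(M\le x)=(1-Q(x))^m$. Theorem 1 and the upper bound in Theorem 2 rest on the next lemma.

**Lemma 3.** *Let $T$ be finite and $b\ge1$. Put $q_0=1+\ln\theta+\max_tx_t^-$ and*
$$W(x)=\mathbb E\max_t\,(q_0+|x_t|)^2e^{bX_t-b^2/2-x_t}.$$
*Then $|mQ(x)-V(x)|\le CW(x)/b^2$.*

*Proof.* Both sides are continuous in $\rho$, so we may assume that $\rho$ is nonsingular. Write $bX_j=\langle\mu_j,\xi\rangle$ and use Section 2 with $u=b$. For a function $f$ on $\mathbb R$, set $\tau_I[f]=\int f(L-b^2/2)\,d\tau_I$ and $\tau[f]=\sum_j\tau_j[f]$. Then
$$V(x)=\tau[1],\qquad \frac{Q(x)}{\bar\Phi(b)}=\tau[h],\qquad h(z)=\frac{e^{-z-b^2/2}1_{\{z>0\}}}{\bar\Phi(b)}.$$
Since $m\bar\Phi(b)=1+O(b^{-2})$ and $V\le W$, it suffices to bound $\tau[h-1]$.

Let $\phi_b$ be the $N(0,b^2)$ density. Its Stein operator is
$$\mathcal Af=zf-b^2f'=-b^2(f\phi_b)'/\phi_b .$$
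We solve a Stein equation of second order. The function $h\phi_b$ is the density of the overshoot $\mathcal E$, which is $b(N-b)$ conditioned on $N>b$. For $z\ge0$ we have $\mathbb P(\mathcal E>z)\le e^{-z-z^2/(2b^2)}$, so $a:=\mathbb E\mathcal E\le1$. Define
$$J(z)=\mathbb E(\mathcal E-z)^+-\mathbb E(bN-z)^+-a\,\mathbb P(bN>z),\qquad\psi=\frac{J}{b^4\phi_b}.$$
Then $J''=(h-1-az/b^2)\phi_b$ almost everywhere, which says that
$$h-1=ab^{-2}\mathcal A1+\mathcal A^2\psi.\tag{11}$$
For $z<0$ we have $J(z)=a\bar\Phi(|z|/b)-\mathbb E(bN-|z|)^+$. Mills' ratio and the tail bound for $\mathcal E$ therefore give, for all $z$,
$$|J'(z)|\le Cb\,\phi_b(z),\qquad|J(z)|\le\frac{Cb^2\phi_b(z)}{1+|z|/b}.$$
Hence $|\psi|+|\psi'|\le Cb^{-2}$.

Apply (2) on $F_j$ with $w=f(L-b^2/2)\mu_j$. Since $\langle\mu_j,\xi-\mu_j\rangle=L-b^2/2+x_j$ there,
$$\tau_j[\mathcal Af]=-x_j\tau_j[f]+\tfrac12\sum_{i\ne j}\Gamma_{ij}\tau_{ij}[f].\tag{12}$$
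Next apply (2) on $F_{ij}$ with $w=f(L-b^2/2)\bar\mu_{ij}$. Since $|\bar\mu_{ij}|^2=\langle\bar\mu_{ij},\mu_j\rangle=b^2-\Gamma_{ij}/4$,
$$\tau_{ij}[\mathcal Af]=-\bar x_{ij}\tau_{ij}[f]-\tfrac14\Gamma_{ij}\tau_{ij}[f+f']+\sum_{l\ne i,j}\langle\bar\mu_{ij},\mu_j-\mu_l\rangle\,\tau_{ijl}[f].\tag{13}$$
Use (12) with $f=1$, $f=\mathcal A\psi$ and $f=\psi$. Then use (13) with $f=\psi$, and (3) with $v=0$. The result is the pair of exact identities
$$\tau[\mathcal A1]=-\sum_jx_j|\tau_j|+\sum_{i<j}\Gamma_{ij}|\tau_{ij}|,$$
$$\tau[\mathcal A^2\psi]=\sum_jx_j^2\tau_j[\psi]-\sum_{i<j}\Big(2\bar x_{ij}\Gamma_{ij}\tau_{ij}[\psi]+\tfrac14\Gamma_{ij}^2\tau_{ij}[\psi+\psi']\Big)+\sum_{i<j<l}D_{ijl}\tau_{ijl}[\psi].$$

Adding a constant to $x$ multiplies all the measures $\tau_I$ by one common factor. We may therefore apply Lemma 2 to $x+\max_tx_t^-\ge0$. With (11), it gives
$$|\tau[h-1]|\le Cb^{-2}\sum_j(q_0+|x_j|)^2|\tau_j|\le Cb^{-2}W(x).\qquad∎$$

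*Proof of Theorem 1.* By monotone convergence we may assume $|T|=d<\infty$. Put $\epsilon=\kappa^2/b^2$. We may assume that $\epsilon$ is below a small universal constant, since otherwise there is nothing to prove. We claim that
$$W\le C\kappa^2(1+V)(1+\ln^+V)^2.\tag{14}$$
First, $x_t^-\le\ln^+V$, because $V\ge e^{-x_t}$. If $\kappa=1+\max_t x_t^+$, then $\theta\le e^\kappa V$. Hence $q_0+|x_t|\le C(\kappa+\ln^+V)$ for all $t$, and (14) follows. If $\kappa=1+\ln d$, then $\theta\le d$, and the same bound holds at the sites with $x_t\le2\kappa$. The other sites contribute at most
$$\sum_{x_t>2\kappa}(q_0+x_t)^2e^{-x_t}\le Cq_0^2\,de^{-\kappa}\le Cq_0^2 .$$
This proves (14).

Suppose $V\le\epsilon^{-1/2}$. Lemma 3 and (14) give $|mQ-V|\le1$, and then
$$|e^{-mQ}-e^{-V}|\le e^{1-V}|mQ-V|\le C\epsilon .$$
Since $|(1-Q)^m-e^{-mQ}|\le1/m$, the theorem holds in this case.

Suppose $V>\epsilon^{-1/2}$. Raise the thresholds continuously until all equal $\max_tx_t^+$, and then delete sites one at a time. No step increases $Q$ or $\kappa$, and each deletion lowers $V$ by at most $1$. At some stage $V$ lies in $[\epsilon^{-1/2}-1,\epsilon^{-1/2}]$, and there $|mQ-V|\le1$ as before. Thus the original thresholds satisfy $mQ\ge\epsilon^{-1/2}-2$. Both probabilities are then at most $\exp(2-\epsilon^{-1/2})\le C\epsilon$. ∎

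*Proof of the upper bound in Theorem 2.* Put $\epsilon=(1+\ln d)^2/b^2$, which we may assume is small. For $v\in(0,1)^d$, define $x$ and $y$ by
$$v_t=\Phi(b+x_t/b)^m=\exp(-e^{-y_t}).$$
Then $\mathcal C_{m,\rho}(v)=\mathbb P(M\le x)$ and $\mathcal C_\Gamma(v)=e^{-V(y)}$.

If $V(x)\le\epsilon^{-1/2}$, then $x_t\ge-\ln b$ for all $t$. Lemma 3 for a single site gives $\bar\Phi(b+x_t/b)\le Cb/m$ and
$$e^{-y_t}=e^{-x_t}\big(1+O((1+x_t^2)/b^2)\big).$$
Hence $|V(y)-V(x)|\le CW(x)/b^2$. By (14), the preceding proof gives $|\mathcal C_{m,\rho}(v)-\mathcal C_\Gamma(v)|\le C\epsilon$.

If $V(x)>\epsilon^{-1/2}$, raise $x$ until equality holds. Both copulas increase, and at the new point both are at most $C\epsilon$. ∎

*Proof of the upper bound in Theorem 3.* Write $bX_t=\langle\mu_t,\xi\rangle$; linear independence is not needed here. Let $\nu$ be the intensity of the points $\pi_i+bX^{(i)}-b^2/2$ that define $Z$. Let $\tilde\nu$ be $m$ times the law of $b(X-b)$. For a site $j$, put $N=\langle\mu_j,\xi\rangle/b$ and
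$$U_t=\langle\mu_t-\mu_j,\xi\rangle-\tfrac12\Gamma_{tj},\qquad\tilde U_t(s)=U_t+\tfrac12\Gamma_{tj}\Big(\frac Nb-\frac s{b^2}\Big).$$
Exponential tilting for $\nu$, and Gaussian regression on $X_j$ for $\tilde\nu$, give
$$\nu(f)=\int e^{-s}\,\mathbb Ef(s+U)\,ds,\qquad\tilde\nu(f)=\int e^{-s-s^2/(2b^2)}\,\mathbb Ef\big(s+\tilde U(s)\big)\,ds.\tag{15}$$
Split both measures by the partition of unity $e^{z_j}/\sum_te^{z_t}$, $z\in\mathbb R^d$, and use (15) with site $j$ for the $j$th part. The weights become $1/\Sigma$ and $1/\tilde\Sigma(s)$, where $\Sigma=\sum_te^{U_t}\ge1$ and $\tilde\Sigma(s)=\sum_te^{\tilde U_t(s)}\ge1$. For each $(j,\xi)$, define
$$\Lambda(s)=\frac{e^{-s}}\Sigma,\qquad\tilde\Lambda(s)=\int_s^\infty\frac{e^{-r-r^2/(2b^2)}}{\tilde\Sigma(r)}\,dr .$$

Take a Poisson process of triples $(j,\xi,y)$ whose intensity is the product of counting measure, the standard normal law and Lebesgue measure on $(0,\infty)$. Solve $\Lambda(s)=y$, and solve $\tilde\Lambda(\tilde s)=y$ when this is possible. The points $s+U$ and $\tilde s+\tilde U(\tilde s)$ then form Poisson processes with intensities $\nu$ and $\tilde\nu$. Call their componentwise maxima $Z$ and $\tilde Z$.

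Let $K\ge\ln(ed)$, and suppose that $\delta=K^{3/2}/b$ is below a small universal constant. Outside an event of probability at most $Cd^2e^{-K}$, the following statements hold.

1. We have $\min_tZ_t\ge-K$, and no triple has $y<e^{-K}$.
2. Every triple with $y\le e^{3K}$ satisfies $|N|\le4\sqrt K$ and $|\langle\mu_t-\mu_j,\xi\rangle|\le4\sqrt{K\Gamma_{tj}}$ for all $t$.
3. Every point $\tilde s+\tilde U(\tilde s)$ with a coordinate at least $-K-1$ has $\tilde s\ge-3K$.

The first two follow from union bounds. For the third, such points have $\tilde\nu$-mass at most $de^{K+1}$. The indices $j$ with $z_j<-3K$ receive a share of at most $de^{1-2K}$ of that mass.

Consider a triple with $e^{-K}\le y\le e^{3K}$. By statement 2, $U_t\le8K$. Hence $\Sigma\le e^{9K}$ and $-12K\le s\le K$. For $|r|\le b$,
$$|\tilde U_t(r)-U_t|\le3\Gamma_{tj}\sqrt K/b\le\Gamma_{tj}/8 .$$
If $\Gamma_{tj}\le1024K$, this difference is $O(\delta)$. Otherwise both $U_t$ and $\tilde U_t(r)$ are at most $-\Gamma_{tj}/4\le-256K$, and $|e^{\tilde U_t(r)}-e^{U_t}|\le C\delta/d$. It follows that $\tilde\Sigma(r)=\Sigma(1+O(\delta))$ for $|r|\le b$. For $|r|\le13K$ we therefore have
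$$\tilde\Lambda(r)/\Lambda(r)=1+O\big(\delta+K^2/b^2+e^{22K-b}\big)=1+O(\delta).$$
So $\tilde s$ exists and $|\tilde s-s|\le C\delta\le1$. In each coordinate, the two points either differ by $O(\delta)$ or both lie below $-K-1$.

A point attaining $Z_t\ge-K$ has $y\le e^K$, because $U_t\le\ln\Sigma$. Thus $\tilde Z_t\ge Z_t-C\delta\ge-K-1$. By statement 3, a point attaining $\tilde Z_t$ has $y=\tilde\Lambda(\tilde s)\le e^{3K}$. Thus also $Z_t\ge\tilde Z_t-C\delta$.

Finally, $\tilde Z$ is the maximum of a Poisson($m$) number $m'$ of copies of $b(X-b)$. Couple it with $M$ by using the same sequence of copies. Then
$$\mathbb P(\tilde Z\ne M)\le d\,\mathbb E|m'-m|/m\le d/\sqrt m\le de^{-K}.$$
The coupling does not depend on $K$, and we have shown that
$$\mathbb P\Big(\max_t|M_t-Z_t|>CK^{3/2}/b\Big)\le Cd^2e^{-K}.$$
After enlarging $C$, this covers every $K\ge\ln(ed)$ with $CK^{3/2}/b\le1$. Put $K=2\ln(ed)+z$ and integrate over $z\ge0$. ∎

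## 4 Estimation and the Number of Blocks

We now observe $k$ independent copies $M^{(1)},\dots,M^{(k)}$ of $M$, with the margins known. Suppose that $\theta<\infty$ and $x$ is bounded, and put
$$q=1+\ln\theta+\sup_t|x_t| .$$
The set $T$, the correlations and $x$ may all change with $n$. Let $S_i=\sup_t(M^{(i)}_t-x_t)$. Under the Brown-Resnick model, $e^{-S_i}$ is exponential with rate $V(x)$. The MLE based on the $S_i$ is therefore $\hat V=k/\sum_ie^{-S_i}$, as in Smith (1990).

**Theorem 4.** *(a) Suppose that $k\to\infty$ and $\sqrt k\,q^2/b^2$ is bounded. Then*
$$\sqrt k\big(\hat V/V(x)-1\big)=N_k+O_P\big(\sqrt k\,q^2/b^2\big),\qquad N_k\xrightarrow{d}N(0,1).$$

*(b) Suppose that $q\le cb$. Let $\hat\Gamma$ be any variogram with $e^{-\epsilon}\Gamma\le\hat\Gamma\le e^\epsilon\Gamma$ entrywise, where $0\le\epsilon\le1$. Then*
$$\left|\ln\frac{V_{\hat\Gamma}(x)}{-\ln\mathbb P(M\le x)}\right|\le C\Big(q\epsilon+\frac{q^2}{\ln m}\Big).$$

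*Proof.* Let $\Lambda(z)=-\ln\mathbb P(M\le x+z)$, and note that $|\ln V(x)|\le q$. Apply Lemma 3 on finite subsets of $T$ and pass to the limit. For $q+|z|\le cb$ we get $Q(x+z)\le Ce^{cb}/m\le Cb^{-2}$, and hence
$$\ln\Lambda(z)=\ln V(x)-z+O\big((q+|z|)^2/b^2\big).\tag{16}$$

(a) Write $S_i=\inf\{z:\Lambda(z)\le E_i\}$, with independent standard exponential variables $E_i$. The assumptions give $k=O(b^4)$ and $q=o(b)$. With probability tending to one, $|\ln E_i|\le2\ln k$ for all $i$. Inverting (16) then gives
$$V(x)e^{-S_i}=E_i\big(1+O((q+|\ln E_i|)^2/b^2)\big).$$
Hence $V(x)/\hat V=k^{-1}\sum_iE_i+O_P(q^2/b^2)$, and the central limit theorem applies.

(b) By (16) and the ordering in Section 2, it suffices to show that
$$|\ln V_{\beta^2\Gamma}(x)-\ln V_\Gamma(x)|\le Cq|\ln\beta|\qquad(e^{-1}\le\beta^2\le e).$$
We may assume that $T$ is finite and $\rho$ is nonsingular. Use Section 2 with the vectors $\beta\mu_j$, for which $p\le1+\ln\theta$. By (2) and (4),
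$$0\le\frac{dV_{\beta^2\Gamma}(x)}{d\ln\beta}=\sum_j\int\langle\beta\mu_j,\xi-\beta\mu_j\rangle\,d\tau_j=\sum_{i<j}\beta^2\Gamma_{ij}|\tau_{ij}|\le Cq\,V_{\beta^2\Gamma}(x).\qquad∎$$

**Remark 2.** By part (a), $\hat V$ is asymptotically normal with no bias when $k\to\infty$ and $k=o((\ln m)^2/q^4)$. The factor $q^4$ cannot be reduced in general.

To see this, take $x=0$ and $d\to\infty$ independent sites, and suppose that $k\to\infty$ and $\sqrt k(\ln d)^2/b^2\to L_1<\infty$. Bonferroni's inequality gives $0\le d-\theta\le d^2\bar\Phi(b/\sqrt2)$, so $q\sim\ln d$. Mills' ratio refines (16) to
$$\ln\Lambda(z)=\ln\theta-z-\frac{z^2}{2b^2}+O\Big(\frac{1+|z|}{b^2}\Big).$$
The proof of (a) then gives the limit $N(-L_1/2,1)$.

**Remark 3.** Part (b) links pairwise fitting to joint prediction. Suppose that $\Gamma$ is known up to a scalar factor, and that this factor is estimated from one pair of sites. Under the conditions of Flury, Hannig and Smith (2024, Theorem 2), their MLE gives $\epsilon=O_P(k^{-1/2})$. If $q$ is bounded, the fitted process then predicts the probability of an exceedance anywhere in $T$ with relative error $O_P(k^{-1/2}+1/\ln m)$. This holds whatever the number of sites.

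## References

Brown, B. M. and Resnick, S. I. (1977). Extreme values of independent stochastic processes. *J. Appl. Probab.* 14, 732–739.

Corradini, M. and Strokorb, K. (2024). Stochastic ordering in multivariate extremes. *Extremes* 27, 357–396.

Dieker, A. B. and Mikosch, T. (2015). Exact simulation of Brown-Resnick random fields at a finite number of locations. *Extremes* 18, 301–314.

Dombry, C. and Ferreira, A. (2019). Maximum likelihood estimators based on the block maxima method. *Bernoulli* 25, 1690–1723.

Efron, B. (2004). The estimation of prediction error: covariance penalties and cross-validation. *J. Amer. Statist. Assoc.* 99, 619–632.

Fang, X., Koike, Y., Liu, S.-H. and Zhao, Y.-K. (2023). High-dimensional central limit theorems by Stein's method in the degenerate case. arXiv:2305.17365.

Flury, H., Hannig, J. and Smith, R. (2024). Asymptotic theory for estimation of the Hüsler-Reiss distribution via block maxima method. arXiv:2405.15649.

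Hall, P. (1979). On the rate of convergence of normal extremes. *J. Appl. Probab.* 16, 433–439.

Hashorva, E. (2025). Kolmogorov and Wasserstein distances between max-stable distributions. arXiv:2510.18094.

Hashorva, E., Peng, Z. and Weng, Z. (2014). Higher-order expansions of distributions of maxima in a Hüsler-Reiss model. arXiv:1402.5608.

Hüsler, J. and Reiss, R.-D. (1989). Maxima of normal random vectors: between independence and complete dependence. *Statist. Probab. Lett.* 7, 283–286.

Kabluchko, Z. (2011). Extremes of independent Gaussian processes. *Extremes* 14, 285–310.

Kabluchko, Z., Schlather, M. and de Haan, L. (2009). Stationary max-stable fields associated to negative definite functions. *Ann. Probab.* 37, 2042–2065.

Liao, X. and Peng, Z. (2014). Convergence rate of maxima of bivariate Gaussian arrays to the Hüsler-Reiss distribution. *Stat. Interface* 7, 351–362.

Lifshits, M. A. (1994). Tail probabilities of Gaussian suprema and Laplace transform. *Ann. Inst. H. Poincaré Probab. Statist.* 30, 163–179.

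Molchanov, I. and Schmutz, M. (2026). Hüsler-Reiss meet Black-Scholes. arXiv:2612.44673.

Smith, R. L. (1990). Max-stable processes and spatial extremes. Unpublished manuscript.

## Appendix A. Technical Proofs

*Proof of the lower bounds in Theorem 2.* Extremal coefficients of a max-stable law are subadditive and do not depend on the level. We construct Gaussian maxima that contradict these two properties taken together.

Let
$$\ell=\min\big\{\lceil\tfrac12\lfloor\log_2d\rfloor\rceil,\lfloor b^{3/2}\rfloor\big\},\qquad r=2^{\ell-1},$$
so that $r2^\ell\le d$. Take $r$ independent copies of the *cube*
$$X_\sigma=(1-\ell/b^2)^{1/2}N_0+b^{-1}\sum_{i=1}^\ell\sigma_iN_i,\qquad\sigma\in\{-1,1\}^\ell,$$
where the $N_i$ are independent standard normals. Any remaining coordinates play no role.

The maximum over one cube is attained where the signs $\sigma_i$ match those of the $N_i$. Conditioning on $X_{(1,\dots,1)}=v$ shows that this maximum has density $\phi(v)H(v)$, where
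$$H(v)=2^\ell\,\mathbb P\Big(\max_i\tilde N_i\le v/b\Big),\qquad\tilde N\sim N\big(0,I-b^{-2}\mathbf 1\mathbf 1^{\top}\big).$$
Given the other coordinates, $\tilde N_i$ is normal with mean $-\sum_{j\ne i}\tilde N_j/(b^2-\ell+1)$ and variance $1-1/(b^2-\ell+1)$. If those coordinates are at most $3$ and $m$ is large, the mean is at least $-1$. The ratio of the conditional density to the conditional distribution function is then at least $\phi(5)$ on $[0,3]$. Summing over $i$ gives $(\ln H)'\ge c\ell/b$ on $[0,3b]$.

Let $P(v)$ be the probability that the maximum over one cube exceeds $v$, and put
$$\Theta(v)=P(v)/\bar\Phi(v)=\mathbb E[H(N)\mid N>v]\in[1,2^\ell].$$
For $b/2\le v\le2b$ we have $\mathbb P(N>v+1/b\mid N>v)\ge c$. Since $H$ is increasing, $\Theta\ge H\cdot(1+c\ell/b^2)$ on this range. Therefore
$$(\ln\Theta)'=\frac\phi{\bar\Phi}\Big(1-\frac H\Theta\Big)\ge\frac{c\ell}{b^2}\,\frac\phi{\bar\Phi}.$$
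Integrating, for $b/2\le v_1<v_2\le2b$,
$$\ln\frac{\Theta(v_2)}{\Theta(v_1)}\ge\frac{c\ell}{b^2}\ln\frac{\bar\Phi(v_1)}{\bar\Phi(v_2)}\ge\frac{c\ell}{b^2}\ln\frac{P(v_1)}{P(v_2)}.\tag{17}$$

Fix $a_1,a_2>0$ with $a_2<ra_1$. Choose $v_1,v_2$ so that
$$(1-P(v_1))^m=e^{-a_1},\qquad(1-P(v_2))^{mr}=e^{-a_2}.$$
Since $\bar\Phi\le P\le2^\ell\bar\Phi$ and $\ell\le b^{3/2}$, both levels lie in $[b/2,2b]$ for large $m$. Put $\Lambda_i=-m\ln\Phi(v_i)$. With constants depending on $a_1,a_2$,
$$\frac{a_1}{\Lambda_1}=\Theta(v_1)\big(1+O(1/m)\big),\qquad\frac{a_2}{r\Lambda_2}=\Theta(v_2)\big(1+O(1/m)\big).$$

Let $\mathcal C\in\mathcal M_d$ lie within distance $\delta<\min\{e^{-a_1},1-e^{-a_2}\}$ of $\mathcal C_{m,\rho}$. Let $\theta_i$ be its extremal coefficient on the $i$th cube. Evaluate both copulas at the point equal to $e^{-\Lambda_1}$ on that cube and $1$ elsewhere. This gives
$$e^{-\Lambda_1\theta_i}\ge e^{-a_1}-\delta .$$
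Next evaluate them at the point equal to $e^{-\Lambda_2}$ on all the cubes and $1$ elsewhere. By subadditivity,
$$e^{-\Lambda_2\sum_i\theta_i}\le e^{-a_2}+\delta .$$
Eliminating the $\theta_i$ and using (17),
$$\big(1-O(1/m)\big)\exp\Big(\frac{c\ell}{b^2}\ln\frac{ra_1}{a_2}\Big)\le\frac{a_2\ln(e^{-a_1}-\delta)}{a_1\ln(e^{-a_2}+\delta)}.\tag{18}$$

Take $a_1=2$ and $a_2=1$. For $\delta\le1/10$ the right side of (18) is at most $1+C\delta$. Since $\ln(2r)=\ell\ln2$, we obtain $\delta\ge c\min\{1,\ell^2/b^2\}$. This is the claimed order.

Finally, suppose $(\ln d)^2/\ln m\to\infty$, so that $\ell/b\to\infty$. Given $\delta<1$, choose $a_1$ small and $a_2$ large so that $\delta<\min\{e^{-a_1},1-e^{-a_2}\}$. The right side of (18) is then fixed, while the left side diverges. So for large $m$ no max-stable copula lies within $\delta$ of $\mathcal C_{m,\rho}$. ∎

*Proof of the lower bound in Theorem 3.* We use a linear inequality that Gaussian maxima always satisfy and that $Z$ can violate. Put
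$$g=\max\Big\{1,\min\big\{\tfrac13\ln\lfloor d/3\rfloor,\,b^{2/3}\big\}\Big\},\qquad r=\min\big\{\lfloor d/3\rfloor,\lceil e^{3g}\rceil\big\},$$
so that $r\ge e^{3g-3}$. Take $r$ independent triples
$$X_0=N_1,\qquad X_\pm=N_1\cos\alpha\pm N_2\sin\alpha,\qquad\cos\alpha=1-\frac g{2b^2}.$$
Since $X_++X_-=2X_0\cos\alpha$, the block maxima of every triple satisfy
$$\Delta(M):=(2-g/b^2)M_0-M_+-M_--g\le0 .$$
The function $\Delta$ is $4$-Lipschitz in the supremum norm.

Apply (15) at the middle site of a triple. The restriction of a point of $Z$ to that triple is
$$z_0=s,\qquad z_\pm=s-\frac g2-\frac{gN}{2b}\pm(b\sin\alpha)N',$$
where $s$ has intensity $e^{-s}ds$, the variables $N,N'$ are independent standard normals, and $b\sin\alpha\le\sqrt g$. For such a point, $\Delta(z)=g(N-s/b)/b$.

For the $i$th triple, let $\mathcal D_i$ be the set of points with
$$2g\le s\le2g+1,\qquad\sqrt g\le N\le\sqrt g+1,\qquad|N'|\le1 .$$
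Then $\nu(\mathcal D_i)\ge ce^{-3g}$. For large $m$, every point of $\mathcal D_i$ is positive on the whole triple and has $\Delta\ge g^{3/2}/(2b)$.

Let $\mathcal B_i$ be the set of points with a positive coordinate in the $i$th triple, so that $\nu(\mathcal B_i)\le3$. Let $A_i$ be the event that exactly one point lies in $\mathcal B_i$ and that it belongs to $\mathcal D_i$. Its probability $\pi$ does not depend on $i$, and $\pi\ge ce^{-3g}$. On $A_i$, the process $Z$ agrees with that point on the triple. Hence, under any coupling,
$$\max_t|M_t-Z_t|\ge g^{3/2}/(8b)\qquad\text{on }\textstyle\bigcup_iA_i .$$

Sites in different triples have $\Gamma_{st}=2b^2$. For $i\ne j$ and large $m$, it follows that
$$\nu(\mathcal B_i\cap\mathcal B_j)\le18\,\bar\Phi(b/\sqrt2)\le\pi^2 .$$
Discarding the points in $\mathcal B_i\cap\mathcal B_j$ makes the two events independent, so
$$\mathbb P(A_i\cap A_j)\le(\pi+\pi^2)^2+\pi^2\le5\pi^2 .$$
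Since $r\pi\ge c$, the second moment inequality gives
$$\mathbb P\Big(\bigcup_iA_i\Big)\ge\frac{r^2\pi^2}{r\pi+5r^2\pi^2}\ge c .$$
Every coupling therefore has truncated expected error at least $cg^{3/2}/b$, which is of the claimed order. ∎
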